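# The Hausdorff dimension of efficient sets of interval valued optimization problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an interval valued function on an $n$-dimensional Hadamard manifold whose endpoint functions are strictly geodesically convex and attain their minima. Its efficient set is an arc or a point, and we ask how large its Hausdorff dimension can be. Let $\nu$ be the largest nullity of a Jacobi operator $R(\cdot,v)v$ with $v\ne0$. For $C^3$ endpoints the dimension is at most $\nu$, and $C^\infty$ endpoints attain this value on every symmetric Hadamard manifold. For $C^{1,1}$ endpoints it is at most $\min\{\nu+1,(n+\nu)/2\}$, and this value is attained on every product of real hyperbolic spaces. On real hyperbolic space the second bound holds without differentiability. Thus, for $n\geq 3$, the largest dimension is $n$ on $\mathbb R^n$, whereas on $\mathbb H^n$ it is $2$, and drops to $1$ for $C^3$ endpoints.

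## 1. Introduction

When the cost of a decision is known only up to an interval, solving an optimization problem means finding its set of efficient points. Nguyen et al. [1,2] developed this theory on Hadamard manifolds, including existence results, optimality conditions and a steepest descent method. The present paper concerns the size of the set that such methods explore.

Our starting point is [2, Theorem 3.2]. It assumes that both endpoint functions are strictly geodesically convex and attain their minima, and asserts that the geodesic joining the two minimizers consists of efficient points. The efficient set is an arc between these minimizers (Lemma 2.1), so it would have to equal that geodesic. This fails already for two convex quadratics [3]; the proof in [2] passes non-domination to convex combinations, which is not valid. We therefore ask: *under the hypotheses of that theorem, how large can the efficient arc be, and does curvature limit its size?*

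Let us review what is known. Hamada et al. [4] proved that Pareto sets of smooth strongly convex problems on $\mathbb R^n$ are smoothly parametrized by the weights. Liu, Absil and Chen [5] obtained a $C^1$ solution curve for two objectives on compact Riemannian manifolds, assuming unique minimizers and invertible Hessians. When Hessians may degenerate, Bolte and Pauwels [6], strengthening an example of Torralba, constructed planar $C^k$ convex functions whose Tikhonov paths have infinite length. It is also known that curvature obstructs convex interpolation [7], and that a nonconstant affine function forces a Euclidean factor [8]. To our knowledge, the dimension of the efficient arc has not been related to curvature.

We show that it is controlled by the nullity $\nu$ of the Jacobi operators, with no nondegeneracy assumption on the Hessians. The bounds are $\nu$ for $C^3$ endpoints and $\min\{\nu+1,(n+\nu)/2\}$ for $C^{1,1}$ endpoints. The first is attained on all symmetric Hadamard manifolds, and the second on all products of real hyperbolic spaces. In constant curvature, under the hypotheses above, the largest possible dimensions are as follows.

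| Manifold | $C^3$ or $C^\infty$ endpoints | $C^{1,1}$ endpoints | no differentiability |
|---|---|---|---|
| $\mathbb R^n$ | $n$ | $n$ | $n$ |
| $\mathbb H^2$ | $1$ | $3/2$ | $3/2$ |
| $\mathbb H^n$, $n\ge3$ | $1$ | $2$ | $2$ |

Section 2 fixes notation and describes the efficient arc. Section 3 proves the upper bounds, and Section 4 constructs problems attaining them. Section 5 lists open questions.

## 2. Preliminaries

### 2.1. Convex interval valued functions and the Jacobi nullity

Throughout, $\mathcal M$ is a Hadamard manifold of dimension $n\ge2$, and convex means geodesically convex. We use the convention $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. The Jacobi operator $J_v=R(\cdot,v)v$ is then symmetric and negative semidefinite. Put
$$\nu=\max\{\dim\ker J_v:\ v\in T\mathcal M,\ v\neq0\}.$$
Since $J_vv=0$, we have $1\le\nu\le n$. Moreover, $\nu=1$ exactly when all sectional curvatures are negative.

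Let $f=[\underline f,\overline f]$ be a Riemannian interval valued function (RIVF), and consider the problem
$$\min_{x\in\mathcal M}f(x).\tag{1}$$
As in [2], $x$ is *efficient* if there is no $y$ with $\underline f(y)\le\underline f(x)$, $\overline f(y)\le\overline f(x)$ and $f(y)\ne f(x)$. We denote the efficient set by $E$.

**Definition 2.1.** The RIVF $f$ is *admissible* if $\underline f$ and $\overline f$ are strictly convex and attain their minima, at points denoted by $\underline x$ and $\overline x$. It is *of class* $C^k$ or $C^{1,1}$ if both endpoint functions are. Here $C^{1,1}$ means that the gradient is locally Lipschitz.

We write $\dim_H$ for Hausdorff dimension and $\mathcal H^s$ for Hausdorff measure. The constant $C$ may change from line to line.

### 2.2. The efficient arc

Let $h=\overline f-\underline f$ be the width, and let $f_\lambda=\underline f+\lambda h$ for $\lambda\in[0,1]$. The next lemma is the standard weighted sum description.

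**Lemma 2.1.** *Let $f$ be admissible. Each $f_\lambda$ has a unique minimizer $\gamma(\lambda)$, the map $\gamma$ is continuous, and $E=\gamma([0,1])$. If $s<t$, $x=\gamma(s)$, $y=\gamma(t)$ and $\Delta=h(x)-h(y)$, then $\Delta\ge0$, with equality only if $x=y$. Furthermore,*
$$0\le f_s(y)-f_s(x)\le(t-s)\Delta,\qquad 0\le f_t(x)-f_t(y)\le(t-s)\Delta,\tag{2}$$
$$0\le\underline f(y)-\underline f(x)\le\Delta,\qquad \overline f(y)\le\overline f(x).\tag{3}$$
*In particular, $E$ is a point or an arc from $\underline x$ to $\overline x$.*

**Proof.** A convex function with a unique minimizer grows at least linearly. Hence the $f_\lambda$ are uniformly coercive, and strict convexity gives uniqueness and continuity of $\gamma$. Each $\gamma(\lambda)$ is clearly efficient. Conversely, if $x$ is efficient, then $(\underline f(x),\overline f(x))$ lies on the boundary of the convex set $(\underline f,\overline f)(\mathcal M)+\mathbb R^2_+$. A supporting line supplies a weight $\lambda$.

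The two differences in (2) are nonnegative, vanish only if $x=y$, and add up to $(t-s)\Delta$. Finally,
$$\underline f(y)-\underline f(x)=f_s(y)-f_s(x)+s\Delta\in[s\Delta,t\Delta],$$
which gives (3). ∎

We call $\gamma([\lambda_0,\lambda_1])$ an *inner subarc* if it avoids $\underline x$ and $\overline x$. Countably many inner subarcs cover $E\setminus\{\underline x,\overline x\}$. The function
$$\sigma(\lambda)=\lambda-h(\gamma(\lambda))$$
is continuous and strictly increasing. We call $\gamma([s,t])$ a *$\delta$-piece* if $\sigma(t)-\sigma(s)\le\delta$, so that $t-s\le\delta$ and $\Delta\le\delta$. For $0<\delta<1$, an inner subarc is a union of at most $C/\delta$ such pieces.

If $f$ is of class $C^1$, the weight of a point of $E\setminus\{\underline x,\overline x\}$ is the value at that point of the function
$$\lambda=\frac{|\nabla\underline f|}{|\nabla\underline f|+|\nabla\overline f|}:\ \mathcal M\setminus\{\underline x,\overline x\}\longrightarrow(0,1).\tag{4}$$

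## 3. Upper bounds for the efficient set

### 3.1. Endpoint functions of class $C^3$

Differentiating a semidefinite Hessian along its kernel and commuting derivatives is familiar from constant rank theorems [9]. Here the two endpoint functions produce curvature terms of opposite signs, which forces both terms to vanish.

**Theorem 3.1.** *Let $f$ be admissible and of class $C^3$. Then $E$ is covered by countably many $C^1$ submanifolds of dimension at most $\nu$. In particular, $\dim_HE\le\nu$.*

**Proof.** Work on $\mathcal M\setminus\{\underline x,\overline x\}$, with the $C^2$ function $\lambda$ from (4). Let $\underline H,\overline H$ be the Hessian operators of $\underline f,\overline f$, and put
$$V=\nabla\underline f+\lambda\nabla h,\qquad H=(1-\lambda)\underline H+\lambda\overline H.$$
The field $V$ vanishes on $E$, and $\ker H=\ker\underline H\cap\ker\overline H$. Let $Z_k$ be the set of points of $E\setminus\{\underline x,\overline x\}$ where $\dim\ker H=k$.

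Fix $x\in Z_k$. Near $x$, the spectral projection $\Pi$ of $H$ belonging to its $k$ smallest eigenvalues is $C^1$. The three $C^1$ sections $V$, $\underline H\Pi$, $\overline H\Pi$ vanish on $Z_k$ near $x$. Let $T\subset T_x\mathcal M$ be the common kernel of their covariant derivatives at $x$. Select $n-\dim T$ components with independent differentials. Their zero set is a $C^1$ submanifold of dimension $\dim T$ that contains $Z_k$ near $x$. By the Lindelöf property, it suffices to prove $\dim T\le\nu$.

Put $v=\nabla h(x)\ne0$, so that $\nabla\underline f=-\lambda v$ and $\nabla\overline f=(1-\lambda)v$ at $x$. We claim that
$$T\cap\ker H\subset\ker J_v.\tag{5}$$
Let $X\in T\cap\ker H$. Extend it to a vector field $\tilde X$ and put $\xi=\nabla_X(\Pi\tilde X)$. Let $F$ be either endpoint function, with Hessian $S$. Since $X\in T$, the derivative of $S\Pi\tilde X$ in the direction $X$ vanishes, that is,
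$$(\nabla_XS)X+S\xi=0.$$
For any $Z\in T_x\mathcal M$, the symmetry of $S$ and the Ricci identity give
$$\langle(\nabla_XS)X,Z\rangle=\langle(\nabla_ZS)X,X\rangle+\langle R(\nabla F,X)X,Z\rangle .$$
The first term on the right is zero, because the nonnegative function $\langle S\tilde X,\tilde X\rangle$ vanishes at $x$ and $SX=0$. Hence $S\xi=-R(\nabla F,X)X$, which reads
$$\underline H\xi=\lambda R(v,X)X,\qquad \overline H\xi=-(1-\lambda)R(v,X)X.$$
It follows that $H\xi=0$. Then $\underline H\xi=0$, and so $R(v,X)X=0$. Thus $\langle J_vX,X\rangle=0$, and semidefiniteness gives (5).

Every $X\in T$ satisfies $0=\nabla_XV=HX+d\lambda(X)v$. Therefore $T_0=T\cap\ker d\lambda$ lies in $\ker H$, and hence in $\ker J_v$. If $T_0=T$, we are done. Otherwise $v$ belongs to the range of $H$, so $v\perp\ker H$. Then $T_0\subset\ker J_v\cap v^\perp$, and $\dim T=\dim T_0+1\le\nu$. ∎

### 3.2. Endpoint functions of class $C^{1,1}$

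**Theorem 3.2.** *Let $f$ be admissible and of class $C^{1,1}$, and put*
$$D=\min\Big\{\nu+1,\ \frac{n+\nu}{2}\Big\}.$$
*Then every inner subarc has finite $\mathcal H^{D}$ measure. In particular, $\dim_HE\le D$.*

**Proof.** By compactness, it suffices to treat inner subarcs in a small ball about a fixed $x_0\in E\setminus\{\underline x,\overline x\}$. By (4), the weights there stay away from $1$. Let $x,y$ lie in one $\delta$-piece, and put $\xi=\nabla\underline f(x)$, $X=\exp_x^{-1}y$ and $r=|X|$. Define
$$\ell(z)=\langle\xi,\exp_x^{-1}z\rangle,\qquad B(z)=\underline f(z)-\underline f(x)-\ell(z)\ge0.$$
Let $\overline B\ge0$ be the corresponding function for $\overline f$. If $x=\gamma(s)$, then (2) gives
$$(1-s)B(y)+s\overline B(y)=f_s(y)-f_s(x)\le\delta^2.$$
Hence $B(y)\le C\delta^2$. Together with (3), this yields
$$|\langle\xi,X\rangle|\le C\delta.\tag{6}$$

The function $B$ is nonnegative, and its gradient is Lipschitz on bounded sets, uniformly in $x$. A step of length $\delta$ from $y$ against the gradient gives $0\le B(y)-\delta|\nabla B(y)|+C\delta^2$. Thus
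$$\nabla\underline f(y)=\nabla\ell(y)+O(\delta).$$
In normal coordinates at $x$ the function $\ell$ is linear, and the inverse metric at $X$ is $I+\frac13R(\cdot,X)X+O(r^3)$. Consequently,
$$|\nabla\underline f(y)|^2=|\xi|^2+\tfrac13\langle J_\xi X,X\rangle+O(\delta+r^3).$$
Exchanging $x$ and $y$ and discarding the nonpositive curvature term gives $|\xi|^2\le|\nabla\underline f(y)|^2+O(\delta+r^3)$. Combining these two relations with (6), we obtain
$$Q_x(X):=\langle\xi,X\rangle^2-\langle J_\xi X,X\rangle\le C(\delta+r^3).\tag{7}$$

The positive semidefinite form $Q_{x_0}$ has a null space of dimension at most $\nu-1$. Let $\pi$ be the orthogonal projection onto it. In normal coordinates at $x_0$, put $Y=y-x$. Then $Q_{x_0}(Y)=Q_x(X)+o(|Y|^2)$, uniformly as $x,y\to x_0$. If the ball is small enough, (7) gives $|Y-\pi Y|^2\le C\delta+\frac12|Y|^2$, and hence
$$|Y|^2\le2|\pi Y|^2+C\delta.$$
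Cut the range of $\pi$ into cubes of side $\sqrt\delta$. This splits each $\delta$-piece into at most $C\delta^{-(\nu-1)/2}$ sets of diameter at most $C\sqrt\delta$. The subarc is therefore covered by $C\delta^{-(\nu+1)/2}$ such sets, and its $\mathcal H^{\nu+1}$ measure is finite.

View one of these sets in normal coordinates at one of its points. By (6), and since $|\xi|$ is bounded below, it lies in a slab of thickness $C\delta$. It is thus covered by $C\delta^{-(n-1)/2}$ balls of radius $\delta$. Altogether $C\delta^{-(n+\nu)/2}$ such balls cover the subarc, so its $\mathcal H^{(n+\nu)/2}$ measure is also finite. ∎

### 3.3. Nonsmooth endpoint functions on hyperbolic space

We realize $\mathbb H^n$ as the upper sheet of $\langle y,y\rangle=-1$ in Minkowski space. The segment $[x,y]$ then consists of the normalized nonnegative combinations of $x$ and $y$.

**Lemma 3.1.** *Let $f$ be admissible on $\mathbb H^n$, and let $\gamma([\lambda_0,\lambda_1])$ be an inner subarc. There is $C$ such that, for $\lambda_0\le s<t\le\lambda_1$, every $z\in\gamma([s,t])$ lies within $C\sqrt{t-s}$ of the segment $[\gamma(s),\gamma(t)]$.*

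**Proof.** Use the notation $x,y,\Delta$ of Lemma 2.1. We may assume $\Delta>0$. Let $K$ be the closed convex hull of $\gamma([s,t])$. By (2) and convexity, $0\le f_s-f_s(x)\le(t-s)\Delta$ on $K$.

Along a segment in $K$, let $\underline j,\overline j\ge0$ be the amounts by which $\underline f,\overline f$ fall below their linear interpolants. Then $(1-s)\underline j+s\overline j\le(t-s)\Delta$. So along every segment in $K$, the width $h$ differs from its linear interpolant by at most
$$\eta=\frac{(t-s)\Delta}{\min\{\lambda_0,1-\lambda_1\}}.$$

Choose $z'\in[x,y]$ with $h(z')=h(z)$, and put $\tilde h=h-h(z)$. Choose $p\in\{x,y\}$ with $|\tilde h(p)|\ge\Delta/2$. Put $l=d(z,z')$ and $c=\cosh(l/2)$, so that the midpoint of $[z,z']$ is $q=(z+z')/(2c)$. Let $q'\in\mathbb H^n$ be the normalization of
$$(p+z)+(p+z')=2(p+cq).$$
The left side shows that $q'$ lies on the segment joining the midpoints of $[p,z]$ and $[p,z']$. Hence
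$$|\tilde h(q')-\tfrac12\tilde h(p)|\le2\eta.$$
The right side shows that $q'\in[p,q]$. Write $r=d(p,q)$ and $d(p,q')=\theta r$, taking $\theta=1$ if $r=0$. Since $|\tilde h(q)|\le\eta$, we also have
$$|\tilde h(q')-(1-\theta)\tilde h(p)|\le2\eta.$$
Therefore $(\theta-\frac12)\Delta\le8\eta$.

If $r>0$, then $\sinh(\theta r)=c\sinh((1-\theta)r)$, or equivalently
$$\tanh\big((\theta-\tfrac12)r\big)=\tanh(r/2)\tanh^2(l/4).$$
As $r$ and $l$ are bounded, $l^2\le C(\theta-\frac12)$. The same inequality is trivial for $r=0$. Thus $l^2\le C(t-s)$. ∎

**Theorem 3.3.** *Let $f$ be any admissible RIVF on $\mathbb H^n$, and put $D=\min\{2,(n+1)/2\}$. Then every inner subarc has finite $\mathcal H^D$ measure. In particular, $\dim_HE\le D$.*

**Proof.** Divide an inner subarc $\gamma([\lambda_0,\lambda_1])$ into $2^k$ pieces of equal $\sigma$-length $\delta\asymp2^{-k}$. Let $L_k$ be the sum of their chord lengths. By Lemma 3.1, halving a piece increases this sum by at most $C2^{-k/2}$. Hence $L_{k+1}\le L_k+C2^{k/2}$, and so $L_k\le C\delta^{-1/2}$.

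By the same lemma, a piece with chord length $l$ is covered by $C(1+l/\sqrt\delta)$ balls of radius $\sqrt\delta$. In total $C/\delta$ such balls suffice, so the $\mathcal H^2$ measure is finite.

Now let $n=2$, and let $K$ be the closed convex hull of a piece running from $x$ to $y$. Its diameter is at most $l+C\sqrt\delta$. On $K$ we have $\underline f\le\underline f(y)$ and $\overline f\le\overline f(x)$. Efficiency of $x$ then gives
$$\underline f(\underline x)<\underline f(\gamma(\lambda_0))\le\underline f(x)\le\underline f\le\underline f(x)+\delta\quad\text{on }K.$$
Suppose that $K$ contains a ball of radius $r$. Moving from its centre a distance $r$ towards $\underline x$ decreases $\underline f$ by at least $r/C$, by convexity. Hence $r\le C\delta$.

In the Klein model, which is bi-Lipschitz on compact sets, $K$ is a planar convex set with inradius at most $C\delta$. By Blaschke's inequality, its width is at most three times its inradius. So $K$ is covered by $C(l+\sqrt\delta)/\delta$ balls of radius $\delta$. Summing over the pieces gives $C\delta^{-3/2}$ balls, and the $\mathcal H^{3/2}$ measure is finite. ∎

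## 4. Sharpness of the bounds

We use two published results on graphs.

- **(G1)** For every uncountable compact metric space $K$ and every integer $d\ge1$, some continuous $w:K\to\mathbb R^d$ has a graph of Hausdorff dimension $\dim_HK+d$ [10, Theorem 7.5]. Composing with an exponential map, we may replace $\mathbb R^d$ by any Hadamard manifold of dimension $d$. The case $d=0$ is trivial.
- **(G2)** The $\frac12$-Hölder function $\sum_{k\ge0}2^{-k}\cos(2\pi4^kt)$ has a graph of Hausdorff dimension $3/2$ [11].

### 4.1. Prescribing efficient points

Fix a smooth convex function $\chi:\mathbb R\to\mathbb R$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$ and $\chi'=1$ on $[1,\infty)$. The expression $B+\chi(A-B)$ is convex in $(A,B)$, nondecreasing in each variable, and at least $A-1$. It is a regularized maximum, as in Richberg's gluing method [12, Chapter I, §5].

**Lemma 4.1.** *Let $F,G:\mathcal M\to\mathbb R$ be convex, both of class $C^\infty$ or both of class $C^{1,1}$, with $G\ge0$. Let $\Gamma$ be a nonempty compact set on which $F$ is injective. Suppose that*
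$$\nabla F+\kappa\nabla G=0\quad\text{on }\Gamma$$
*for a bounded function $\kappa\ge0$. Then some admissible RIVF of the same class has $\Gamma\subset E$.*

**Proof.** Put $\beta=e^F$. For $y\notin\Gamma$, choose $p\in\Gamma$ with $F(p)=F(y)$ if such a point exists, and choose $p\in\Gamma$ arbitrarily otherwise. Define
$$q=d(\cdot,p)^2-\tfrac12d(y,p)^2-N(\beta-\beta(y))^2.$$
Then $q(y)>0$. By compactness and injectivity, $q\le0$ on $\Gamma$ when $N>0$ is large.

The function $B=N\beta^2$ is convex. The function
$$A=q+B=d(\cdot,p)^2+2N\beta(y)\beta+\text{const}$$
is strictly convex and coercive. Hence $N\beta^2+\chi(q)=B+\chi(A-B)$ is convex and coercive. It is not affine on any nontrivial segment meeting $\{q>0\}$, since there it is strictly increasing in $A$.

Choose countably many such functions $q_j$ whose positivity sets cover $\mathcal M\setminus\Gamma$. For sufficiently rapidly decreasing $\epsilon_j>0$, the series
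$$\underline f=\sum_j\epsilon_j\big(N_j\beta^2+\chi(q_j)\big)=c\beta^2+\sum_j\epsilon_j\chi(q_j)$$
converges locally in the given class. Its sum is convex and coercive.

Suppose that $\underline f$ is affine on a nontrivial segment. Then so is every term, and the segment lies in $\Gamma$. Thus $e^{2F}$ is affine on it. Since $F$ is convex, it must be constant there, contradicting injectivity. So $\underline f$ is strictly convex.

Put $\overline f=\underline f+KG$ with $K>0$. Then $f=[\underline f,\overline f]$ is admissible. On $\Gamma$ we have $\nabla\underline f=2c\beta^2\nabla F$. Hence each point of $\Gamma$ minimizes $f_\lambda$ with $\lambda=2c\beta^2\kappa/K$, and this weight lies in $[0,1]$ for large $K$. ∎

### 4.2. Symmetric spaces

**Theorem 4.1.** *On every symmetric Hadamard manifold there is an admissible RIVF of class $C^\infty$ with $\dim_HE=\nu$.*

**Proof.** Choose a unit vector $v$ with $\dim\ker J_v=\nu$, and let $c$ be its geodesic. We use the following standard facts about symmetric spaces [13]. The union of the geodesics parallel to $c$ is the convex submanifold $P=\exp(\ker J_v)$. It is isometric to $\mathbb R\times\mathcal N$, where $\mathcal N$ is a Hadamard manifold of dimension $\nu-1$. The two Busemann functions $b_\pm$ of $c$ are smooth and convex, satisfy $b_++b_-\ge0$, and restrict to $b_\pm(t,z)=\mp t$ on $P$.

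In particular, $\nabla b_++\nabla b_-=0$ on $P$. By (G1), some continuous $w:[0,1]\to\mathcal N$ has a graph $\Gamma\subset P$ of dimension $\nu$. Apply Lemma 4.1 with $F=b_+$, $G=e^{b_-}$ and $\kappa=e^{-b_-}$. This gives $\dim_HE\ge\nu$, and Theorem 3.1 gives equality. ∎

**Example 4.1.** For $C^3$ endpoints, the largest dimension is $n$ on $\mathbb R^n$. It is $1$ on the real, complex, quaternionic and octonionic hyperbolic spaces.

Consider next the positive definite $m\times m$ matrices of determinant one, with the affine invariant metric. At the identity, $\ker J_v$ consists of the traceless symmetric matrices commuting with $v$. This space is largest when the eigenvalues of $v$ have multiplicities $m-1$ and $1$. The largest dimension of $E$ for $C^3$ endpoints is therefore $m(m-1)/2$.

### 4.3. Hyperbolic spaces and their products

On $\mathbb H^m$ there are no nonconstant affine functions to work with. We use instead a moving totally geodesic hypersurface, attach convex functions to it at every scale in the spirit of Whitney's extension theorem, and take their regularized maximum.

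**Proposition 4.1.** *For every $m\ge2$, there are $F,G$ of class $C^{1,1}$ on $\mathbb H^m$ and an arc $\Gamma$ that satisfy the hypotheses of Lemma 4.1 and*
$$\dim_H\Gamma\ge D_m:=\min\{2,(m+1)/2\}.$$

**Proof.** *Step 1: the curve.* Take $\psi:\mathbb R\to\mathbb R^{m-1}$ with $\psi(0)=0$ and $|\psi(s)-\psi(t)|\le|s-t|^{1/2}$, whose graph over every neighbourhood of $0$ has dimension at least $D_m$. For $m=2$, use (G2). For $m\ge3$, use Hilbert's $\frac12$-Hölder square-filling curve, extended by constants. In both cases compactness provides a parameter near which the graph has full dimension, and we translate and rescale.

Fix $o\in\mathbb H^m$ and a unit vector $\omega\in T_o\mathbb H^m$, and put $\Sigma=\mathbb H^m\cap\omega^\perp$. Identify $T_o\Sigma$ with $\mathbb R^{m-1}$. For small $\epsilon>0$, let
$$I=[-\epsilon^2,\epsilon^2],\qquad w(t)=\exp_o(\epsilon\psi(t))\in\Sigma.$$
Until $\epsilon$ is fixed in Step 3, constants do not depend on it. Let $A(t)$ be the Lorentz transformations solving
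$$A'=AB,\qquad A(0)=\mathrm{id},\qquad B(t)z=\langle z,\omega\rangle w(t)-\langle z,w(t)\rangle\omega .$$
For $s,t\in I$, the points $p_t=A(t)w(t)$ and the unit vectors $\omega_t=A(t)\omega$ satisfy
$$\frac{d\omega_t}{dt}=p_t,\qquad\langle p_t,\omega_t\rangle=0,\qquad d(p_s,p_t)\le C\epsilon|s-t|^{1/2}.\tag{8}$$

The $C^1$ map $(t,z)\mapsto A(t)z$ from $I\times\Sigma$ to $\mathbb H^m$ has $t$-derivative $\omega$ at $(0,o)$. It is therefore a diffeomorphism near that point. On a small ball $\Omega$ about $o$, let $t(y)$ be the first component of its inverse. Then $\langle y,\omega_{t(y)}\rangle=0$, and $t(p_s)=s$ for small $s$. For every small $s_0>0$, the arc
$$\Gamma=\{p_s:|s|\le s_0\}$$
is a bi-Lipschitz image of a graph of $\psi$, so $\dim_H\Gamma\ge D_m$.

*Step 2: convex building blocks.* For $s\in I$, define
$$u_s(y)=-\langle y,p_s\rangle=\cosh d(y,p_s),\qquad\rho_s=u_s-1,\qquad\tau_s(y)=\frac{\langle y,\omega_s\rangle}{u_s(y)}\in(-1,1).$$
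The restriction $\ell$ of a linear form to $\mathbb H^m$ satisfies $\operatorname{Hess}\ell=\ell g$, where $g$ is the metric. Hence $\rho_s$ is convex and $\operatorname{Hess}\tau_s=-2\,d\tau_s\,du_s/u_s$. As quadratic forms,
$$\operatorname{Hess}e^{\tau_s}\ge-e^{\tau_s}\frac{du_s^2}{u_s^2}\ge-3\,du_s^2,\qquad\operatorname{Hess}(2\rho_s^2)\ge4\,du_s^2.$$
Thus $\phi_s=e^{\tau_s}-1+2\rho_s^2$ is convex.

Put $\Theta(s)=s+\frac32s^2$. Call $(s,\delta)$ an *index* if $\delta=2^{-k}\le\epsilon$ for some integer $k$ and $s\in I\cap\frac\delta2\mathbb Z$. For each index, the function
$$F_{s,\delta}=\Theta(s)+\Theta'(s)\phi_s+2\delta\rho_s-\delta^2$$
is smooth and convex.

For $y\in\Omega$, write $t=t(y)$, $\rho=\rho_t(y)$ and $\alpha=t-s$. Shrink $\Omega$ so that $|t|\le\epsilon^2/2$ and $\rho\le\epsilon^2/4$ on it. Since $d(y,p_t)\le\sqrt{2\rho}$, the last estimate in (8) gives, for $r$ between $s$ and $t$,
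$$|u_r-u_t|\le C\epsilon|\alpha|^{1/2}\big(\sqrt\rho+|\alpha|^{1/2}\big)\le C\epsilon(\rho+|\alpha|).$$
Also by (8), $\langle y,\omega_s\rangle=\langle y,\omega_s-\omega_t\rangle=\int_s^tu_r(y)\,dr$. Therefore
$$\rho_s=\rho+O\big(\epsilon(\rho+|\alpha|)\big),\qquad\tau_s=\alpha+O\big(\epsilon(\rho^2+\alpha^2)\big).$$
We have $|\alpha|\le2\epsilon^2$, $\Theta'(s)=1+O(\epsilon^2)$ and $\Theta(s)+\Theta'(s)\alpha=\Theta(t)-\frac32\alpha^2$. Substitution yields
$$F_{s,\delta}(y)=\Theta(t)+3\rho^2-S+O\big(\epsilon(\rho^2+S)\big),\qquad S=\alpha^2+(\delta-\rho)^2.\tag{9}$$

*Step 3: the regularized maximum.* Let $\zeta_{s,\delta}$ be independent random variables with a common smooth density supported in $[-1,1]$. On $\Omega$, define the convex function
$$F=\mathbb E\Big[\sup_{(s,\delta)}\big(F_{s,\delta}+\epsilon\delta^2\zeta_{s,\delta}\big)\Big].$$
The perturbed functions still satisfy (9). Fix $\epsilon$ so small that their error term is at most $(\rho^2+S)/100$ in absolute value.

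If $\rho=0$, every term is at most $\Theta(t)$, and the terms approach this value as $(s,\delta)\to(t,0)$. If $\rho>0$, some index satisfies $|\delta-\rho|\le\rho/3$ and $|\alpha|\le\rho/3$, so it has $S\le\frac29\rho^2$. Its term exceeds every term with $S\ge\frac14\rho^2$, for all values of the random variables. In both cases,
$$F(y)=\Theta(t(y))+O(\rho^2).\tag{10}$$

Near a point $y$ with $\rho>0$, only the indices within Euclidean distance $\frac23\rho$ of $(t,\rho)$ can affect the supremum. Their number is bounded by an absolute constant, and they have $\delta\asymp\rho$ and $|\alpha|\le\rho$. Denote the corresponding functions by $F_i$. Their Hessians are uniformly bounded.

Regard gradients as vectors in Minkowski space, measured in a fixed Euclidean norm. The gradient of $\langle\cdot,\omega_s\rangle$ at $y$ is $\omega_s+\langle\omega_s,y\rangle y=\omega_t+O(\rho)$. Since $\tau_s$, $\rho_s$ and $\delta$ are all $O(\rho)$, we obtain
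$$\nabla F_i(y)=\Theta'(t)\omega_t+O(\rho).$$

Locally $F=\Psi(F_1,\dots,F_N)$, where $\Psi$ is the convolution of the maximum function with a smooth product kernel of widths $\asymp\rho^2$. Hence
$$\partial_i\Psi\ge0,\qquad\sum_i\partial_i\Psi=1,\qquad\sum_i\partial_{ij}\Psi=0,\qquad\partial_{ij}\Psi=O(\rho^{-2}).$$
It follows that, where $\rho>0$,
$$\nabla F=\Theta'(t)\omega_t+O(\rho),\tag{11}$$
$$\operatorname{Hess}F=\sum_i\partial_i\Psi\operatorname{Hess}F_i+\sum_{i,j}\partial_{ij}\Psi\,(dF_i-dF_1)(dF_j-dF_1)=O(1).$$

Now let $y'\in\Omega$ have $\rho(y')=0$, so that $y'=p_{t'}$ with $t'=t(y')$. We may assume that $t(\cdot)$ is Lipschitz on $\Omega$. By (8),
$$\rho(y)\le C\big(d(y,y')^2+|t(y)-t'|\big)\le Cd(y,y').$$
Differentiating $\langle y,\omega_{t(y)}\rangle=0$ gives $\nabla t=\omega_t/u_t$. So (10) shows that $F$ is differentiable at $y'$, with gradient $\Theta'(t')\omega_{t'}$. By (11),
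$$|\nabla F(y)-\nabla F(y')|\le Cd(y,y')\quad\text{for all }y\in\Omega.$$
On a segment meeting $\{\rho=0\}$, apply this estimate twice. On any other segment, integrate the Hessian. Thus $F$ is of class $C^{1,1}$ on $\Omega$, and
$$F(p_t)=\Theta(t),\qquad\nabla F(p_t)=\Theta'(t)\omega_t .$$

*Step 4: conclusion.* The pair $(p_{-t},-\omega_{-t})$ also satisfies (8). The same construction therefore gives a convex $C^{1,1}$ function $G$ near $o$ with $\nabla G(p_t)=-\Theta'(-t)\omega_t$. On $\Gamma$, the function $F$ is injective and $\nabla F+\kappa\nabla G=0$, with $\kappa=\Theta'(t)/\Theta'(-t)$.

It remains to extend both functions. Suppose they are defined near the closed ball of radius $3r$ about $o$, and put $P=K(d(\cdot,o)^2-2r^2)$. For large $K$, the convex function $F+\chi(P-F)$ equals $F$ on the ball of radius $r$. It equals $P$ minus a constant where $2r\le d(\cdot,o)\le3r$, and we extend it by this formula. Do the same for $G$, add a constant to make it nonnegative, and choose $s_0$ so that $\Gamma$ lies in the open ball of radius $r$. ∎

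**Theorem 4.2.** *Let $\mathcal M$ be a Riemannian product of one or more real hyperbolic spaces, each of dimension at least $2$. Then there is an admissible RIVF of class $C^{1,1}$ with*
$$\dim_HE=\min\Big\{\nu+1,\ \frac{n+\nu}2\Big\}.$$
*In particular, Theorem 3.3 is sharp for every $n\ge2$, and $C^3$ cannot be replaced by $C^{1,1}$ in Theorem 3.1.*

**Proof.** After rescaling, write $\mathcal M=\mathbb H^m\times\mathcal N$, where $\mathbb H^m$ is a factor of least dimension. The kernel of $J_v$ is the direct sum of the kernels in the factors. It is largest when $v$ is tangent to $\mathbb H^m$, so $\nu=n-m+1$.

Take $F,G,\Gamma$ from Proposition 4.1, and regard $F,G$ as functions on $\mathcal M$. By (G1), some continuous map $\Gamma\to\mathcal N$ has a graph $\Gamma'$ with
$$\dim_H\Gamma'\ge D_m+n-m=\min\{\nu+1,(n+\nu)/2\}.$$
The hypotheses of Lemma 4.1 hold on $\Gamma'$, which gives the lower bound for $\dim_HE$. Theorem 3.2 gives equality. ∎

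## 5. Conclusions

For admissible interval valued problems of class $C^{1,1}$, the Hausdorff dimension of the efficient set is bounded in terms of the Jacobi nullity, and the bound improves for class $C^3$. The largest dimension is now known for $C^3$ endpoints on all symmetric Hadamard manifolds, and for $C^{1,1}$ endpoints on all products of real hyperbolic spaces. For arbitrary admissible endpoints it is known in constant curvature. The following questions remain open.

- What is the largest dimension on $\mathbb H^n$ for endpoints of class $C^2$ or $C^{2,\alpha}$?
- Does Theorem 3.3 extend to variable negative curvature? Our proof uses hyperbolic trigonometry.
- Do inner subarcs have finite length in negative curvature when the endpoints are $C^\infty$? Theorem 3.1 gives only countable rectifiability.
- On a general symmetric Hadamard manifold, Theorems 3.2 and 4.1 place the largest dimension for $C^{1,1}$ endpoints between $\nu$ and $\nu+1$. What is its exact value?
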